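# A Quasi-Polynomial Macaulay Bound for Real Solutions and Minimizers

Claude

*Autonomous unpublished manuscript*

## Abstract

The size of the moment matrix from which finitely many minimizers can be extracted is governed by their regularity. For isolated complex solutions of equations of degree $d$ in $n$ variables, Macaulay's bound on the regularity is $n(d-1)+1$. It does not apply to real solutions that lie on complex components of positive dimension.

We prove that the isolated real solutions always have regularity at most $n^{O(\log n)}d$. More generally, the strict local minimizers of any polynomial optimization problem with data of degree at most $d$ have regularity at most $D+n^{O(\log n)}d$, where $D$ is the sum of the degrees of the inequality constraints. No smoothness, compactness or condition on the complex variety is needed. As a consequence, when the moment relaxation is exact and the minimizers are finitely many, flat truncation holds in this degree at all large orders. We do not bound the order itself. In positive dimension, each irreducible component of the Zariski closure of the feasible set is cut out, at its generic point, by equations whose degree is at most $4n$ times the same bound.

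## 1 Introduction

Consider real polynomials $f$, $\mathbf g=(g_1,\dots,g_s)$ and $\mathbf h=(h_1,\dots,h_{s'})$ in the variables $\mathbf X=(X_1,\dots,X_n)$, all of degree at most $d$, where $d\ge1$. We are concerned with the problem

$$f^*:=\inf_{x\in S}f(x),\qquad S:=\{x\in\mathbb R^n\mid \mathbf g(x)\ge0,\ \mathbf h(x)=0\}.\tag{1}$$

Write $S^{\min}$ for its set of minimizers and put $D:=\sum_i\deg g_i$. A point $\xi\in S$ is a *strict local minimizer* if $f(x)>f(\xi)$ for all $x\in S\setminus\{\xi\}$ near $\xi$. The isolated points of $S$ have this property, and so do the points of $S^{\min}$ when this set is finite.

Lasserre's moment relaxations [Las01] replace measures on $S$ by linear functionals $\sigma$ on polynomials of bounded degree. We denote by $\mathbb R[\mathbf X]_t$ the polynomials of degree at most $t$, and by $H^t_\sigma$ the matrix of the form $(p,q)\mapsto\langle\sigma|pq\rangle$ on this space. Following Baldi and Mourrain [BM20], the relaxation is called *exact* if its value equals $f^*$ at large orders and if, for each $t$, the optimal functionals of large enough order agree on $\mathbb R[\mathbf X]_t$ with probability measures on $S$. The minimizers are then computed from $H_\sigma^t$, once the rank of this matrix has stopped growing with $t$ [CF98; HL05; Nie13]. The following invariant determines when this happens.

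**Definition 1.1** (Regularity). For $Z\subset\mathbb C^n$, let $\mathcal I(Z)_t$ be the space of polynomials of degree at most $t$ vanishing on $Z$, and let $\mathrm{HF}_Z(t):=\dim\mathbb C[\mathbf X]_t/\mathcal I(Z)_t$. The *regularity* of a finite set $Z$ is
$$\rho(Z):=1+\min\{t\in\mathbb N\mid \mathrm{HF}_Z(t)=|Z|\}.$$

Thus $\rho(Z)-1$ is the least degree in which every function on $Z$ can be interpolated. The exactness theorems of [BM20] are stated in terms of $\rho$, and they require finiteness only over the reals. This raises the question of how large $\rho$ can be under a purely real hypothesis.

Over the complex numbers the answer is classical. Isolated solutions of equations of degree $d$ satisfy Macaulay's bound $\rho\le n(d-1)+1$; see [Laz83], and [CP99] when other components are present. Moment methods for finite complex varieties are analysed in [Lau07], and for finite real varieties in [LLR08].

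Over the reals, the only general estimate of $\rho$ that we know comes from counting points: by Milnor's theorem [Mil64], a finite real variety has $\rho\le|Z|\le d(2d-1)^{n-1}$. Refined counts appear in [BB16; Wal20]. For generators of real radicals there is a doubly exponential degree bound [Neu98], and the bound $d^n$ when the complex variety is smooth [SYZ21]. The usual way to reach the real points is through successive singular loci [BN93], which may take $n$ steps and raises the degree at each of them. Perturbing the equations does not suffice either, because regularity can jump from $n(d-1)+1$ to $d^n$ in a limit (Example 4.3).

Throughout the paper we set
$$\kappa_n:=(4n)^{4\lfloor\log_2n\rfloor+5},\qquad B:=D+\kappa_nd.$$

**Theorem 1.2.** *The strict local minimizers of problem (1) form a finite set of regularity at most $B$. In particular, the isolated real solutions of any system of equations of degree at most $d$ have regularity at most $\kappa_nd$.*

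The linear dependence on $d$ and on $D$ is optimal. The dependence on $n$ is quasi-polynomial, whereas our lower bound is linear.

The proof places the points on a smooth variety with equations of low degree, and then halves the dimension of this variety at a cost polynomial in $n$. Only about $\log_2n$ such steps are needed. Section 2 establishes the halving step. In Section 3 we prove Theorem 1.2 (Section 3.1), and apply it to real radicals and flat truncation (Section 3.2) and to sets of positive dimension (Section 3.3). Section 4 contains the examples.

## 2 Geometry of Interpolation

We compare two estimates for the Hilbert function of a finite set. It grows quickly as long as the equations of the set have few independent gradients. For a set of minimizers on a smooth variety of small dimension, it has little room left to grow.

### 2.1 Growth of the Hilbert function

The first estimate differentiates polynomials that vanish to high order. This device is familiar from [EKL95] and from the method of multiplicities [DKSS13].

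**Lemma 2.1.** *Let $Z\subset\mathbb C^n$ be finite and non-empty, and let $N\ge1$, $k\ge0$, $m\ge N(k+1)$ and $0\le e\le n$ be integers. Suppose that at every $\xi\in Z$ the gradients of the elements of $\mathcal I(Z)_m$ span a space $\Lambda_\xi$ of dimension at most $n-e$. Then*
$$\mathrm{HF}_Z(m)\ge(N/n)^e\,\mathrm{HF}_Z(k).$$

*Proof.* Let $V_j\subset\mathbb C[\mathbf X]_m$ consist of the polynomials vanishing to order at least $j$ at all points of $Z$. We estimate $\dim V_0/V_N$ in two ways.

Choose $Z'\subset Z$ with $|Z'|=\mathrm{HF}_Z(k)$ on which interpolation is possible in degree $k$. Let $b_\xi$, for $\xi\in Z'$, be Lagrange polynomials for $Z'$ of degree at most $k$. The polynomials
$$b_\xi^N(\mathbf X-\xi)^\beta,\qquad \xi\in Z',\quad|\beta|<N,\tag{2}$$
have degree at most $m$. They are independent modulo $V_N$, because $b_\xi^N$ is non-zero at $\xi$ and vanishes to order at least $N$ at the other points of $Z'$. Hence
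$$\dim V_0/V_N\ge\binom{N-1+n}{n}\mathrm{HF}_Z(k).$$

Put $r=n-e$. After a generic linear change of coordinates, projection on the first $r$ coordinates is injective on each $\Lambda_\xi$. Let $p\in V_j$ with $j\ge1$. The derivatives of $p$ of order $j-1$ belong to $\mathcal I(Z)_m$, so their gradients at $\xi$ lie in $\Lambda_\xi$.

Suppose that the derivatives of $p$ of order $j$ involving only $X_1,\dots,X_r$ vanish on $Z$. By induction on the number of differentiations in the other variables, all derivatives of order $j$ then vanish on $Z$, that is, $p\in V_{j+1}$. So $V_j/V_{j+1}$ embeds in a sum of copies of $\mathbb C[\mathbf X]_m/\mathcal I(Z)_m$, one for each monomial of degree $j$ in $r$ variables. The same holds for $j=0$. Summing over $j<N$ gives
$$\dim V_0/V_N\le\binom{N-1+r}{r}\mathrm{HF}_Z(m).$$
The quotient of the two binomial coefficients is $\prod_{i=r+1}^n\frac{N-1+i}{i}\ge(N/n)^e$. ∎

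### 2.2 Counting points through Frobenius powers

The next statement bounds the number of points by a value of the Hilbert function. It matters that the factor lost depends only on $e$, and not on $n$.

The hypothesis on arcs is a concrete version of the condition defining distinguished points in intersection theory [Ful98, ch. 6]. The comparison of ordinary and Frobenius powers is in the spirit of Lech's inequality [Lec60] and of the Frobenius–Seshadri constants of [MS14]. We use the notation of Definition 1.1 over any field.

**Proposition 2.2.** *Let $\mathbb F$ be an algebraically closed field, $Z\subset\mathbb F^n$ a finite set, and $1\le e\le n$. Let $u_1,\dots,u_{n-e}$ be polynomials that vanish on $Z$ and have independent gradients at each of its points. Let $w_1,\dots,w_e$ be polynomials and $m$ an integer with*
$$\sum_i\deg u_i+\tfrac14\max_j\deg w_j<m.\tag{3}$$
*Suppose that for each $\xi\in Z$ there is an integer $a\ge1$ with the following property. For all $\lambda$ in a Zariski dense subset of $\mathbb F^e$, there is an arc $\gamma\in\mathbb F[[t]]^n$ with $\gamma(0)=\xi$ and*
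$$u_i(\gamma)\equiv0,\quad w_j(\gamma)\equiv\lambda_jt^a\pmod{t^{a+1}},\qquad \operatorname{ord}_tp(\gamma)\ge a/4\tag{4}$$
*for all $i$, $j$ and all $p\in\mathcal I(Z)_m$. Then $|Z|\le4^e\,e!\,\mathrm{HF}_Z(m)$.*

*Proof.* *Reduction to positive characteristic.* Conditions (4) depend only on $\gamma$ modulo $t^{a+1}$. By Chevalley's theorem, the $\lambda$ for which such an arc exists form a constructible set. Being dense, this set contains $\{P_\xi\neq0\}$ for some non-zero polynomial $P_\xi$.

Fix $n$, $e$, $m$, $|Z|$, $\mathrm{HF}_Z(m)$, the integers $a$, and the degrees of the $u_i$, $w_j$ and $P_\xi$. The existence of a counterexample with these numerical data is a first-order sentence in the language of fields. By the Lefschetz principle [Mar02, §2.2], if it holds in an algebraically closed field of characteristic zero, it holds in one of positive characteristic. We may therefore assume that $\operatorname{char}\mathbb F>0$.

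Let $q$ be a large power of the characteristic, and let $\mathfrak a$ be the ideal generated by the $p^q$ with $p\in\mathcal I(Z)_m$. We estimate the dimension of the image $E$ of $\mathbb F[\mathbf X]_{qm}$ in $\mathbb F[\mathbf X]/\mathfrak a$.

*Upper bound.* Since $\mathbb F$ is perfect, every polynomial of degree at most $qm$ can be written as
$$\sum_{\nu\in\{0,\dots,q-1\}^n}\mathbf X^\nu p_\nu^q,\qquad\deg p_\nu\le m.$$
Modulo $\mathfrak a$, each $p_\nu$ can be taken in a fixed complement of $\mathcal I(Z)_m$. As the $q$-th power map is additive, this gives
$$\dim E\le q^n\,\mathrm{HF}_Z(m).\tag{5}$$

*Lower bound.* Fix a space $W$ of polynomials, independent of $q$, that restricts isomorphically onto $\mathbb F^Z$. Consider the sums
$$G=\sum_{\alpha,\beta}b_{\alpha\beta}\,u^\alpha w^\beta,\qquad\alpha\in\{0,\dots,q-1\}^{n-e},\quad|\beta|<q/4,\quad b_{\alpha\beta}\in W.$$
By (3), they have degree at most $qm$ when $q$ is large. We claim that $G\notin\mathfrak a$ unless all the $b_{\alpha\beta}$ are zero.

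Choose $\alpha$ with $|\alpha|$ minimal such that some $b_{\alpha\beta}\ne0$. For this $\alpha$, let $l$ be the least $|\beta|$ with $b_{\alpha\beta}\neq0$. Choose $\xi\in Z$ at which one of the $b_{\alpha\beta}$ with $|\beta|=l$ does not vanish.

Complete $u$ to a system of local coordinates $(u,y)$ at $\xi$, so that the completed local ring is $\mathbb F[[u,y]]$. For a series $p$, write $[p]_\alpha\in\mathbb F[[y]]$ for its coefficient of $u^\alpha$, and put $\bar p=[p]_0$. By the minimality of $|\alpha|$,
$$[G]_\alpha=\sum_\beta\bar b_{\alpha\beta}\,\bar w^\beta.\tag{6}$$
Suppose that $G=\sum_is_ip_i^q$ with $p_i\in\mathcal I(Z)_m$. We have $p_i^q\equiv\bar p_i^{\,q}$ modulo $(u_1^q,\dots,u_{n-e}^q)$, and all entries of $\alpha$ are less than $q$. Therefore
$$[G]_\alpha=\sum_i[s_i]_\alpha\,\bar p_i^{\,q}.\tag{7}$$

By density, there is an arc $\gamma$ at $\xi$ as in (4) for which $\sum_{|\beta|=l}b_{\alpha\beta}(\xi)\lambda^\beta\ne0$. By Hensel's lemma we can arrange that $u(\gamma)=0$, without changing $\gamma$ modulo $t^{a+1}$. Along this arc, (6) has order exactly $al<aq/4$, whereas (7) has order at least $aq/4$. This contradiction proves the claim.

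There are at least $(q/4)^e/e!$ exponents $\beta$, so $\dim E\ge|Z|\,q^{n-e}(q/4)^e/e!$. Comparison with (5) finishes the proof. ∎

### 2.3 Halving the dimension

We now use the order of the real numbers to produce the arcs. In view of Section 3.3, we treat the minimizers together with their algebraic conjugates.

Let $\mathbb K$ be a subfield of $\mathbb R$. The *conjugates* of a point of $\mathbb C^n$ are its images under $\operatorname{Aut}(\mathbb C/\mathbb K)$. If a finite set $Z$ is stable under conjugation, then $\mathcal I(Z)_t$ has a basis in $\mathbb K[\mathbf X]$, by Galois descent. For Theorem 1.2 alone one can take $\mathbb K=\mathbb R$, and all points below are then real.

**Definition 2.3.** Let $Z\subset\mathbb C^n$ be finite, non-empty and stable under conjugation.

- $Z$ is a *minimizing set of degree $d$* if there are $f$ and $\mathbf h$ in $\mathbb K[\mathbf X]_d$ such that each point of $Z$ is conjugate to a strict local minimizer of $f$ on $\{x\in\mathbb R^n\mid\mathbf h(x)=0\}$.
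- A *smooth envelope* of $Z$, of dimension $e$ and degree $k$, consists of polynomials $u_1,\dots,u_{n-e}\in\mathbb K[\mathbf X]_k$ vanishing on $Z$, such that one maximal minor of their Jacobian matrix has no zero on $Z$.

The empty family, with minor $1$, is a smooth envelope of dimension $n$.

**Proposition 2.4.** *If a minimizing set $Z$ of degree $d$ has a smooth envelope of dimension $e$ and degree $k\ge d$, then*
$$|Z|\le4^{e+1}(e+1)!\;\mathrm{HF}_Z(3nk).$$

*Proof.* Put $m=3nk$. Let $p_1,p_2,\dots$ be a basis of $\mathcal I(Z)_m$ in $\mathbb K[\mathbf X]$, and let $F=\sum_jp_j^2$. The polynomials $\mathbf h$ belong to $\mathcal I(Z)_m$, so they vanish at all real zeros of $F$.

We may assume that the minor $\Delta$ of the envelope is taken with respect to $X_{e+1},\dots,X_n$. For $1\le i\le e$, let $J_i(p)$ be the Jacobian determinant of $(p,u_1,\dots,u_{n-e})$ with respect to $(X_i,X_{e+1},\dots,X_n)$. The functions $x_1,\dots,x_e$ are local coordinates on the manifold $Y=\{x\in\mathbb R^n\mid u(x)=0,\ \Delta(x)\ne0\}$, and on $Y$ we have
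$$J_i(p)=\Delta\cdot\partial(p|_Y)/\partial x_i.$$

Introduce a new variable $T$. We apply Proposition 2.2 to $Z\times\{0\}\subset\mathbb C^{n+1}$, which has the same Hilbert function as $Z$. We use the polynomials $u_i$ and the $e+1$ polynomials
$$w_0=T^2,\qquad w_i=J_i(F+Tf)\quad(1\le i\le e).$$
Condition (3) holds, because $nk+\frac14(2m+nk)<m$.

It remains to construct the arcs. All the data are defined over $\mathbb K$, so conjugation carries suitable arcs at one point to suitable arcs at its conjugates. It is therefore enough to consider a real strict local minimizer $\xi\in Z$.

Choose a compact semialgebraic neighbourhood $U$ of $\xi$ in $Y$ such that $\xi$ is the only minimizer of $f$ on $U\cap\{\mathbf h=0\}$. Fix $\mu_0>0$ and $\mu_1,\dots,\mu_e\in\mathbb R$. For $\varepsilon>0$, let $x(\varepsilon)$ minimize on $U$ the function
$$F(x)+\mu_0\varepsilon\,\bigl(f(x)-f(\xi)\bigr)-\varepsilon^2\sum_{i=1}^e\mu_i(x_i-\xi_i).$$
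We choose $x(\varepsilon)$ to depend semialgebraically on $\varepsilon$. The function vanishes at $\xi$ and $F\ge0$. Hence, for some constant $C$ and all small $\varepsilon$,
$$F(x(\varepsilon))\le C\varepsilon,\qquad f(x(\varepsilon))-f(\xi)\le C\varepsilon.\tag{8}$$
Every limit point of $x(\varepsilon)$ as $\varepsilon\to0$ thus satisfies $\mathbf h=0$ and $f\le f(\xi)$, and so equals $\xi$. In particular, $x(\varepsilon)$ is interior to $U$ for small $\varepsilon$, and the first-order conditions give
$$w_i\bigl(x(\varepsilon),\mu_0\varepsilon\bigr)=\Delta(x(\varepsilon))\,\mu_i\,\varepsilon^2\qquad(1\le i\le e).$$

A bounded semialgebraic curve has a convergent Puiseux expansion [BCR98]. So there is an integer $b\ge1$ such that $\gamma(t)=(x(t^b),\mu_0t^b)$ is a power series in $t$. Put $a=2b$. The congruences in (4) hold with
$$\lambda=\bigl(\mu_0^2,\ \Delta(\xi)\mu_1,\dots,\Delta(\xi)\mu_e\bigr).$$
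By (8), each $p_j$ has order at least $b/2=a/4$ along $\gamma$, and $T$ has order $b$. Since $\mathcal I(Z\times\{0\})_m$ lies in the ideal generated by $T$ and the $p_j$, the last condition in (4) holds too.

As $\mu$ varies, $\lambda$ ranges over a non-empty open subset of $\mathbb R^{e+1}$. Such a set is not covered by countably many proper algebraic subsets. Hence some value of $a$ occurs for a Zariski dense set of $\lambda$, and Proposition 2.2 applies. ∎

Combining the two estimates gives the halving step.

**Theorem 2.5.** *Let $Z$ be a minimizing set of degree $d$ with a smooth envelope of dimension $e\ge1$ and degree $k\ge d$. Put $k'=(4n)^4k$. There is $\Delta\in\mathbb K[\mathbf X]$, of degree at most $nk'$, such that $\{\xi\in Z\mid\Delta(\xi)\neq0\}$ is non-empty and has a smooth envelope of dimension at most $e/2$ and degree $k'$.*

*Proof.* Let $n-e'$ be the largest dimension of the span of the gradients of $\mathcal I(Z)_{k'}$ at a point of $Z$. With $N=64n^3$ we have $N(3nk+1)\le k'$. Lemma 2.1 and Proposition 2.4 give
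$$(8n)^{2e'}\le\frac{\mathrm{HF}_Z(k')}{\mathrm{HF}_Z(3nk)}\le\frac{|Z|}{\mathrm{HF}_Z(3nk)}\le4^{e+1}(e+1)!<(8n)^{e+1}.$$
Hence $2e'\le e$.

From a basis of $\mathcal I(Z)_{k'}$ in $\mathbb K[\mathbf X]$, choose $n-e'$ elements whose gradients are independent at some point of $Z$. Take for $\Delta$ a maximal minor of their Jacobian matrix that is non-zero at that point. ∎

## 3 Applications to Polynomial Optimization

### 3.1 Regularity of the minimizers

Theorem 1.2 is the case $\mathbb K=\mathbb R$ of the following statement.

**Theorem 3.1.** *Let $\mathbb K\subset\mathbb R$ be a field containing the coefficients of $f$, $\mathbf g$ and $\mathbf h$. The set $\Xi\subset\mathbb C^n$ of all conjugates over $\mathbb K$ of the strict local minimizers of (1) is finite, and $\rho(\Xi)\le B$.*

*Proof.* Each strict local minimizer is the unique minimizer of $f$ on the intersection of $S$ with some ball of rational centre and radius. These points therefore form a countable semialgebraic set, which must be finite. This set is defined over $\mathbb K$, so its points are algebraic over $\mathbb K$, and $\Xi$ is finite.

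Call a non-empty, conjugation-stable set $Z\subset\Xi$ *$t$-dependent* if there are complex numbers $c_\xi$, all non-zero, such that
$$\sum_{\xi\in Z}c_\xi\,p(\xi)=0\qquad\text{for all }p\in\mathbb C[\mathbf X]_t.$$
We will use the following observation, obtained by replacing $c_\xi$ with $c_\xi P(\xi)$.

> (∗) Let $Z$ be $t$-dependent, and let $P\in\mathbb K[\mathbf X]_t$ be not identically zero on $Z$. Then $\{\xi\in Z\mid P(\xi)\ne0\}$ is $(t-\deg P)$-dependent.

Suppose that $\rho(\Xi)>B$. Then the evaluations at the points of $\Xi$ satisfy a non-trivial linear relation on $\mathbb C[\mathbf X]_{B-1}$. The union $Z$ of the supports of all such relations is stable under conjugation, and it is the support of a generic relation. Thus $Z$ is $(B-1)$-dependent.

*Removing the inequalities.* Among the sets $\{i\mid g_i(\xi)=0\}$ with $\xi\in Z$, choose one, $A$, that is minimal for inclusion. Apply (∗) to $\prod_{i\notin A}g_i$. We obtain a $(\kappa_nd-1)$-dependent set $Z_0$, and at each of its points the vanishing $g_i$ are exactly those with $i\in A$.

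Near a strict local minimizer belonging to $Z_0$, the other $g_i$ are positive. So the real variety defined by $\mathbf h$ and the $g_i$ with $i\in A$ is locally contained in $S$, and the point is also a strict local minimizer of $f$ on this variety. Hence $Z_0$ is a minimizing set of degree $d$, as is each of its non-empty conjugation-stable subsets.

*Halving.* Put $k_j=(4n)^{4j}d$. Start with the empty envelope of $Z_0$, of dimension $n$ and degree $k_0$, and apply Theorem 2.5 and (∗) repeatedly. After $L\le\lfloor\log_2n\rfloor+1$ steps we reach a set $Z_L$ with a smooth envelope $u_1,\dots,u_n$ of dimension zero and degree $k_L$. These steps lower the degree of dependence by at most $\sum_{j=1}^Lnk_j\le2nk_L$. Since
$$3nk_L\le\tfrac34\kappa_nd\le\kappa_nd-1,$$
the set $Z_L$ is $nk_L$-dependent.

*Conclusion.* Take $\xi\in Z_L$ and write $u_i=\sum_ja_{ij}(\mathbf X)(X_j-\xi_j)$ with $\deg a_{ij}<k_L$. At $\xi$, the matrix $(a_{ij})$ is the Jacobian matrix of $u$, which is invertible. At any other point $\eta\in Z_L$, it has $\eta-\xi$ in its kernel. So $\det(a_{ij})$ has degree less than $nk_L$ and is non-zero at exactly one point of $Z_L$. This contradicts the dependence of $Z_L$. ∎

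### 3.2 Real radicals and flat truncation

Theorem 1.2 makes explicit the degree $\rho$ that appears in the exactness theorems of [BM20]. In this section vanishing ideals are taken in $\mathbb R[\mathbf X]$.

**Corollary 3.2.** *Suppose that $S^{\min}$ is finite and non-empty.*

1. *The ideal $\mathcal I(S^{\min})$ is generated in degree at most $B$.*
2. *A measure supported on $S^{\min}$ is determined by its moments of degree less than $B$.*
3. *Suppose in addition that the moment relaxation is exact, and fix $t\ge B$. At every large enough order, each optimal functional $\sigma$ satisfies*
$$\operatorname{rank}H_\sigma^{B-1}=\operatorname{rank}H^t_\sigma.$$
*If this rank is maximal among optimal functionals, then $\ker H^B_\sigma$ generates $\mathcal I(S^{\min})$.*

*Proof.* By Theorem 1.2, interpolation on $S^{\min}$ is possible in degree $B-1$, which gives (2). It also shows that each monomial of degree $B$ is congruent, modulo $\mathcal I(S^{\min})_B$, to a polynomial of smaller degree. Repeated reduction gives (1).

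For (3), exactness implies that $\sigma$ agrees in degree $2t$ with a probability measure on $S$ for which the integral of $f$ is $f^*$. The support $Z$ of this measure lies in $S^{\min}$. For $j\le t$ we have $\ker H^j_\sigma=\mathcal I(Z)_j$, so the rank equals $|Z|$ whenever $B-1\le j\le t$. The maximal rank is attained exactly when $Z=S^{\min}$, and (1) then applies. ∎

Taking $f=0$ and no inequalities, we find that an ideal generated in degree $d$ with finitely many real zeros has a real radical generated in degree $\kappa_nd$. This holds whatever the dimension of its complex variety.

Part (3) also applies to exact relaxations obtained by adding equations that preserve $S^{\min}$, such as the polar equations of [BM20]. The number $B$ is computed from the original problem, so the degrees of the added equations play no role.

For the remaining results we use Chardin's theorem [Cha89]: an irreducible variety $V\subset\mathbb C^n$ of dimension $r$ satisfies
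$$\mathrm{HF}_V(t)\le\deg V\cdot\binom{t+r}{r}\qquad\text{for all }t\ge0.\tag{9}$$
It shows that the minimizers cannot concentrate on a subvariety, regardless of the degrees of the equations needed to define it.

**Corollary 3.3.** *An irreducible variety $V\subset\mathbb C^n$ of dimension $r$ contains at most $\deg V\cdot\binom{B-1+r}{r}$ strict local minimizers of (1). In particular, a curve $V$ contains at most $B\deg V$ of them.*

*Proof.* If $Z$ is the set of these points, then $|Z|=\mathrm{HF}_Z(B-1)\le\mathrm{HF}_V(B-1)$. ∎

### 3.3 Semialgebraic sets of positive dimension

Kernels of generic moment matrices of the preordering yield equations for the Zariski closure of $S$ [BM20]. We bound the degree needed to cut out each of its components generically. A generic linear section of a component may have few real points, and this is why we included the conjugates in Theorem 3.1. For the complex counterpart of the next result, see [CP99].

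**Theorem 3.4.** *Let $V$ be an irreducible component, of dimension $r<n$, of the Zariski closure of $S$ in $\mathbb C^n$.*

1. *For $t\ge B-1$,*
$$\deg V\cdot\binom{t-B+1+r}{r}\le\mathrm{HF}_V(t)\le\deg V\cdot\binom{t+r}{r}.$$
2. *There are $n-r$ real polynomials of degree at most $4nB$ that vanish on $V$ and have independent gradients at a generic point of $V$. They therefore generate the ideal of $V$ locally at such a point.*

*Proof.* The points of $S\cap V$ lying on no other component form a semialgebraic set $S'$ that is Zariski dense in $V$. Thus $V$ is defined over $\mathbb R$ and $\dim S'=r$ [BCR98, §2.8].

Put $\delta=\deg V$, $\mathbf X'=(X_1,\dots,X_r)$ and $\mathbf X''=(X_{r+1},\dots,X_n)$. After a generic real linear change of coordinates, the projection $\pi$ on $\mathbf X'$ is finite of degree $\delta$ on $V$. Let $\mathbb K_0\subset\mathbb R$ be a finitely generated field over which $\mathbf g$, $\mathbf h$ and $V$ are defined.

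The set $\pi(S')$ has non-empty interior in $\mathbb R^r$. So there is $\xi\in S'$ such that the coordinates of $z=\pi(\xi)$ are algebraically independent over $\mathbb K_0$. Identify $\mathbb K=\mathbb K_0(z)\subset\mathbb R$ with $\mathbb K_0(\mathbf X')$. The function field $\mathbb L=\mathbb K_0(V)$ has degree $\delta$ over $\mathbb K$, and the fibre $V_z$ consists of the $\delta$ conjugates of $\xi$ over $\mathbb K$.

The point $\xi$ is isolated in $S\cap\pi^{-1}(z)$. Theorem 3.1, applied in the variables $\mathbf X''$ with $f=0$, gives $\rho(V_z)\le B$.

It follows that $\mathbb L$ has a basis over $\mathbb K$ consisting of $\delta$ monomials of degree at most $B-1$. Their products with the monomials in $\mathbf X'$ are independent over $\mathbb K_0$. This proves the lower bound in (1), and the upper bound is (9).

For (2), put $m=4nB$, and let $\nabla''$ denote the gradient in $\mathbf X''$. We show that the vectors $\nabla''p$, for $p\in\mathcal I(V)_m\cap\mathbb K_0[\mathbf X]$, span $\mathbb L^{n-r}$. Suppose instead that they are all orthogonal to some $v\in\mathbb L^{n-r}\setminus\{0\}$, and consider the $\mathbb K$-linear map
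$$\Theta\colon\mathbb K[\mathbf X'']\to\mathbb L^2,\qquad p\mapsto(p,\ v\cdot\nabla''p).$$
The polynomials in formula (2), with $N=2$, interpolate arbitrary values and gradients on $V_z$ in degree $2B-1$. Surjectivity can be checked after extending scalars to $\mathbb C$, so $\Theta$ is surjective in this degree. Hence there are $2\delta$ monomials of degree at most $2B-1$ whose images are independent over $\mathbb K$.

Multiply them by the monomials in $\mathbf X'$ of degree at most $m-2B+1$. Since $\Theta$ vanishes on $\mathcal I(V)_m\cap\mathbb K_0[\mathbf X]$, we obtain
$$2\delta\binom{m-2B+1+r}{r}\le\dim_{\mathbb K_0}\Theta(\mathbb K_0[\mathbf X]_m)\le\mathrm{HF}_V(m)\le\delta\binom{m+r}{r}.$$
But the quotient of the two binomial coefficients is
$$\prod_{i=1}^r\Bigl(1-\frac{2B-1}{m+i}\Bigr)\ge1-\frac{2rB}{m}>\frac12,$$
a contradiction. ∎

Theorem 3.4 concerns one component at its generic point. It does not bound the degrees of a full set of generators of $\mathcal I(S)$.

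## 4 Examples

The first two examples give lower bounds. The third shows why Theorem 1.2 does not follow from Macaulay's bound by passing to a limit.

**Example 4.1** (Grids). Let $P(X)=\prod_{j=1}^d(X-j)$. The equations $P(X_1)=\dots=P(X_n)=0$ define the grid $\{1,\dots,d\}^n$. The monomials with all exponents below $d$ form a basis of the functions on it, and reduction modulo the equations does not raise degrees. Hence $\rho=n(d-1)+1$, and the dependence on $d$ in Theorem 1.2 is optimal for each $n$.

The same grid is the set of minimizers of $f=\bigl(\sum_iP(X_i)^2\bigr)^2$. For $n\ge2$, the complex critical locus of $f$ contains a hypersurface through all these points. Theorem 1.2 covers such objectives without any knowledge of better equations.

**Example 4.2** (Inequalities). Let $n=1$ and $g_i=(X-i+1)(X-i)$ for $i=1,\dots,s$, with $s\ge2$. The isolated points of $S$ are $1,\dots,s-1$. Their regularity is $s-1=D/2-1$, while $d=2$. So a term linear in $D$ is necessary.

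**Example 4.3** (Limits of simple solutions). Let $T_d$ be the Chebyshev polynomial of degree $d$, and let $\varepsilon>0$. Put $Y_1=X_1$ and $Y_i=X_i/\varepsilon$ for $i\ge2$. The system
$$Y_{i+1}=T_d(Y_i)\quad(1\le i<n),\qquad T_d(Y_n)=0$$
has $d^n$ simple real solutions, of regularity at most $n(d-1)+1$. As $\varepsilon\to0$, they converge to the points $(x,0,\dots,0)$ with $T_{d^n}(x)=0$. These are $d^n$ distinct collinear points, and their regularity is $d^n$.

We do not know whether $\kappa_n$ can be replaced by a polynomial in $n$, or whether isolated real solutions always satisfy Macaulay's bound itself.

## References

[BB16] S. Barone and S. Basu. "On a real analog of Bezout inequality and the number of connected components of sign conditions". *Proceedings of the London Mathematical Society* 112 (2016), pp. 115–145.

[BCR98] J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

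[BM20] L. Baldi and B. Mourrain. "Exact Moment Representation in Polynomial Optimization". arXiv:2012.14652, and the extended abstract of the same title.

[BN93] E. Becker and R. Neuhaus. "Computation of real radicals of polynomial ideals". *Computational Algebraic Geometry*. Birkhäuser, 1993, pp. 1–20.

[CF98] R. E. Curto and L. A. Fialkow. *Flat Extensions of Positive Moment Matrices: Recursively Generated Relations*. American Mathematical Society, 1998.

[Cha89] M. Chardin. "Une majoration de la fonction de Hilbert et ses conséquences pour l'interpolation algébrique". *Bulletin de la Société Mathématique de France* 117 (1989), pp. 305–318.

[CP99] M. Chardin and P. Philippon. "Régularité et interpolation". *Journal of Algebraic Geometry* 8 (1999), pp. 471–481.

[DKSS13] Z. Dvir, S. Kopparty, S. Saraf, and M. Sudan. "Extensions to the method of multiplicities, with applications to Kakeya sets and mergers". *SIAM Journal on Computing* 42 (2013), pp. 2305–2328.

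[EKL95] L. Ein, O. Küchle, and R. Lazarsfeld. "Local positivity of ample line bundles". *Journal of Differential Geometry* 42 (1995), pp. 193–219.

[Ful98] W. Fulton. *Intersection Theory*. 2nd ed. Springer, 1998.

[HL05] D. Henrion and J. B. Lasserre. "Detecting global optimality and extracting solutions in GloptiPoly". *Positive Polynomials in Control*. Springer, 2005, pp. 293–310.

[Las01] J. B. Lasserre. "Global optimization with polynomials and the problem of moments". *SIAM Journal on Optimization* 11 (2001), pp. 796–817.

[Lau07] M. Laurent. "Semidefinite representations for finite varieties". *Mathematical Programming* 109 (2007), pp. 1–26.

[Laz83] D. Lazard. "Gröbner bases, Gaussian elimination and resolution of systems of algebraic equations". *Computer Algebra (EUROCAL '83)*. Springer, 1983, pp. 146–156.

[Lec60] C. Lech. "Note on multiplicities of ideals". *Arkiv för Matematik* 4 (1960), pp. 63–86.

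[LLR08] J. B. Lasserre, M. Laurent, and P. Rostalski. "Semidefinite characterization and computation of zero-dimensional real radical ideals". *Foundations of Computational Mathematics* 8 (2008), pp. 607–647.

[Mar02] D. Marker. *Model Theory: An Introduction*. Springer, 2002.

[Mil64] J. Milnor. "On the Betti numbers of real varieties". *Proceedings of the American Mathematical Society* 15 (1964), pp. 275–280.

[MS14] M. Mustață and K. Schwede. "A Frobenius variant of Seshadri constants". *Mathematische Annalen* 358 (2014), pp. 861–878.

[Neu98] R. Neuhaus. "Computation of real radicals of polynomial ideals II". *Journal of Pure and Applied Algebra* 124 (1998), pp. 261–280.

[Nie13] J. Nie. "Certifying convergence of Lasserre's hierarchy via flat truncation". *Mathematical Programming* 142 (2013), pp. 485–510.

[SYZ21] M. Safey El Din, Z.-H. Yang, and L. Zhi. "Computing real radicals and S-radicals of polynomial systems". *Journal of Symbolic Computation* 102 (2021), pp. 259–278.

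[Wal20] M. N. Walsh. "The polynomial method over varieties". *Inventiones Mathematicae* 222 (2020), pp. 469–512.
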